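# Logarithmic regret in linear MDPs at the optimal price of corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in a $d$-dimensional linear MDP when an adversary replaces the rewards and transitions in an unknown number $C$ of the $K$ episodes. We give an algorithm with regret $\min\{d\sqrt K,\ d^2/\mathrm{gap}_{\min}\}+\sqrt d\,C$, up to logarithmic factors and a polynomial in the horizon. Here $\mathrm{gap}_{\min}$ is the smallest positive action gap. The algorithm does not need to know it, and optimal actions need not be unique. The terms $d\sqrt K$ and $\sqrt d\,C$ are both optimal. To our knowledge, this is the first logarithmic regret bound for linear MDPs with corrupted transitions. The algorithm is not computationally efficient. We also show that a learner who accesses its actions through polynomially many linear optimizations must pay nearly $dC$.

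## 1 Introduction

A reinforcement learning (RL) agent learns from the trajectories that its own decisions produce. Most guarantees assume that all these trajectories come from one environment. When a few do not, the damage can spread: a misleading trajectory changes where the agent goes next, and hence which errors it can later discover.

Lykouris, Simchowitz, Slivkins, and Sun [LSSS21] formalized this problem as episodic RL with *adversarial corruptions*. There are $K$ episodes of length $H$. In an unknown number $C$ of them, an adversary substitutes an arbitrary Markov decision process (MDP) for the nominal one. For tabular MDPs they obtain regret that is logarithmic in $K$ when actions are separated by gaps, but is multiplied by $C$. For linear MDPs with $d$ features and $A$ actions they obtain $C\sqrt{(d^3+dA)K}+C^2\sqrt{dK}$ for $C\ge1$. Throughout this section we omit logarithms and powers of $H$.

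One would like a single algorithm that is minimax optimal, has logarithmic regret on instances with a gap, and pays as little as possible for each corrupted episode. Three existing approaches each give part of this.

- Weighted regression [YXGZ23] makes the cost of corruption additive, at $d$ per corrupted episode. No deterministic algorithm can pay less [LTWW24].
- Randomized experimental design pays $\sqrt d$ in linear bandits [LTWW24]. It needs the design in advance, whereas in an MDP the useful policies are discovered one after another.
- Model selection [WDZ22] removes the need to know $C$. Its logarithmic bounds use the gap between the two best *policies*, which can be tiny even when all action gaps are large.

### 1.1 Our contribution

For linear MDPs we achieve, with high probability,

$$\mathrm{Regret}\le \mathrm{poly}(H)\cdot\widetilde O\Big(\min\Big\{d\sqrt K,\ \frac{d^2}{\mathrm{gap}_{\min}}\Big\}+\sqrt d\,C\Big).\tag{1.1}$$

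The following table compares guarantees for linear MDPs with unknown $C$.

| Work | Regret | Polynomial time |
|---|---|---|
| [LSSS21] | $C\sqrt{(d^3+dA)K}+C^2\sqrt{dK}$ | yes |
| [WDZ22] | $\sqrt{d^3K}+d\sqrt{CK}$ | yes |
| [WDZ22] | $\mathrm{poly}(d)(\sqrt K+C)$ | no |
| [YXGZ23] with the reduction of [WDZ22] | $\sqrt{d^3K}+dC$ | yes |
| This paper | $\min\{d\sqrt K,\ d^2/\mathrm{gap}_{\min}\}+\sqrt d\,C$ | no |
| Worst-case lower bound | $\min\{K,\ d\sqrt K+\sqrt d\,C\}$ | |

The improvement is statistical. Our algorithm searches a set whose size is exponential in $dH$, and we have not optimized constants, logarithms, or powers of $H$.

**Our techniques.** The algorithm has three main components.

1. *Harmonic replay.* We store informative policies and replay each at a rate inversely proportional to its age. At a logarithmic overhead, all stored policies then have recent data whose corrupted fractions share one upper bound. This substitutes for a design known in advance.
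2. *Penalized disputes.* No hypothesis is ever eliminated. Each is charged the least corruption rate that would explain the data. A hypothesis can challenge the current policy only if the loss it alleges outweighs this charge.
3. *Truncated rollouts.* To settle a dispute we follow the challenger's policy, which could cost $\sqrt K$ even without corruption. We cut this policy off at geometrically spaced levels of apparent suboptimality. Every piece can be played cheaply, and at least one piece is informative.

**Other results.** For tabular MDPs with $S$ states, (1.1) gives logarithmic regret in terms of action gaps, plus $\sqrt{SA}\,C$. Wei, Dann, and Zimmert [WDZ22] asked for a bound that is additive in $C$ and scales with the gap complexity of [LSSS21]. Corollary 5.2 answers this up to polynomial factors in $S$, $A$, and $H$. Section 6 gives the lower bounds.

### 1.2 Related work

**Adversarial corruptions.** The model originates in multi-armed bandits [LMP18, GKT19]. From that work we take the use of randomization to dilute corruption and the use of epochs that discard old data. Tabular MDPs are studied further in [CDJ21, WDZ22]. Jin et al. [JLR+23] obtain tabular action-gap bounds when the amount of transition corruption is known. The closest precedent for our corruption term is the linear bandit bound $d\sqrt K+\sqrt d\,C$ of Liu, Tajdini, Wagenmaker, and Wei [LTWW24].

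**Linear function approximation.** We use the linear MDPs of [JYWJ20]. Without corruption, He, Zhou, and Gu [HZG21] prove regret $d^3/\mathrm{gap}_{\min}$; see [ZZX26] for a recent gap-dependent analysis. Under a uniform misspecification $\epsilon$, the rate $d\sqrt K+\sqrt d\,\epsilon K$ is attainable [ZLKB20]. Corruption poses a further difficulty, because it can be concentrated in time and steered toward influential features.

**Sources of our tools.** Testing hypotheses by their average Bellman errors, with progress measured by volume, is due to Jiang et al. [JKA+17]. Dong et al. [DPWZ20] control the regret of such tests through growing sample sizes. Switching policies in mid-episode is central to [LSSS21], and disagreement-based exploration yields gap-dependent bounds in [FRSX21]. Replay of earlier policies appears in non-stationary bandits [CLLW19]. Our penalty resembles the inverse sensitivity score of [AD20].

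## 2 Preliminaries and main results

**Linear MDPs.** The state space $\mathcal X$ and action space $\mathcal A$ are finite but arbitrarily large. An episode starts at $x_1\sim p_0$. At step $h\in[H]$ the learner takes action $a_h$, receives reward $R_h\in[0,1]$, and moves to $x_{h+1}$. The learner knows a feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. The nominal MDP has mean rewards and transitions

$$r^\star(x,a)=\langle\theta^\star,\phi(x,a)\rangle,\qquad p^\star(x,a)=\mu^\star\phi(x,a),$$

where $\|\theta^\star\|_2\le\sqrt d$, and $\|v^\top\mu^\star\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$. The symbols $\mathbb E^\pi,\mathbb P^\pi,V^\pi,V^\star,Q^\star$ always refer to the nominal MDP.

**Model with adversarial corruptions.** Before episode $k$, the learner announces a distribution $\boldsymbol\pi_k$ over deterministic policies. The adversary sees this distribution and the past. It then sets $\mathcal M_k$ to the nominal MDP or corrupts the episode by choosing any MDP, linear or not. Finally the learner draws a policy from $\boldsymbol\pi_k$ and observes its trajectory in $\mathcal M_k$. The number $C$ of corrupted episodes may be random.

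This is the model of [LSSS21], except that their learner only uses Markovian policies. Ours may depend on the history within the episode.

**Regret and gaps.** Let $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$, and let $\mathrm{gap}_{\min}$ be its smallest positive value (or $H$ if there is none). Along a trajectory we omit the argument $(x_h,a_h)$. Then

$$\mathrm{Regret}:=\sum_{k=1}^K\Big(\max_\pi V^{\mathcal M_k,\pi}-V^{\mathcal M_k,\boldsymbol\pi_k}\Big)\le HC+\sum_{k=1}^K\mathbb E^{\boldsymbol\pi_k}\sum_{h=1}^H\mathrm{gap}_h.\tag{2.1}$$

**Main results.** Fix $\delta\in(0,1/2)$ and put $L=\lceil100\ln(2dHK/\delta)\rceil$. The symbol $\lesssim$ hides absolute constants.

**Theorem 2.1 (Main guarantee).** *The algorithm* CrossExamine *takes only $\phi,H,K,\delta$ as input. With probability at least $1-\delta$, simultaneously for all $\tau>0$,*

$$\sum_{k=1}^K\mathbb E^{\boldsymbol\pi_k}\sum_{h=1}^H\mathrm{gap}_h\mathbf 1\{\mathrm{gap}_h\ge\tau\}\lesssim\frac{d^2H^7L^{15}}{\tau}+\sqrt d\,H^3L^8C.\tag{2.2}$$

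*On the same event,*

$$\mathrm{Regret}\lesssim\min\Big\{dH^4L^8\sqrt K,\ \frac{d^2H^7L^{15}}{\mathrm{gap}_{\min}}\Big\}+\sqrt d\,H^3L^8C.$$

## 3 Our algorithm: CrossExamine

In the algorithm and its analysis we divide rewards by $H$, so that values and gaps lie in $[0,1]$. We undo this scaling in the proof of Theorem 2.1. With $c_0=10^{10}$, the parameters are

$$B=dHL^2,\qquad m=4BL,\qquad \beta=3Lm,\qquad D=c_0\beta H^2L^2,\qquad\kappa=c_0HL\sqrt{dL}.$$

The set of *levels* is $\Gamma=\{2^{-i}:0\le i\le\lceil\log_2K\rceil\}$.

**Hypotheses.** Let $\mathcal W$ be a maximal $\frac1{2K}$-separated subset of

$$\{w\in\mathbb R^d:\ \|w\|_2\le\sqrt d,\ \ 0\le\langle w,\phi(x,a)\rangle\le1\text{ for all }x,a\}.$$

A *hypothesis* $g$ consists of functions $g_h=\langle w_h,\phi\rangle$ with $w_1,\dots,w_H\in\mathcal W$. The set $\mathcal G$ of hypotheses satisfies $\ln|\mathcal G|\le dH\ln(1+4K\sqrt d)\le dHL$.

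Let $\pi_g$ be the greedy policy of $g$, with a fixed rule for ties. Put $V^g_h(x)=\max_ag_h(x,a)$, $V^g_{H+1}=0$, and $\mathrm{gap}^g_h=V_h^g-g_h\in[0,1]$. The *Bellman error* of $g$ and its observed counterpart are

$$e^g_h(x,a)=g_h(x,a)-r^\star(x,a)-p^\star(x,a)^\top V^g_{h+1},$$

$$\xi^g_h=g_h(x_h,a_h)-R_h-V^g_{h+1}(x_{h+1})\in[-2,2].$$

The rescaled $Q_h^\star$ is linear in $\phi$, with a weight vector of norm at most $\sqrt d$. Hence some $g^\star\in\mathcal G$ is uniformly within $\frac1{2K}$ of $Q^\star$, and

$$|e_h^{g^\star}|\le1/K,\qquad|\mathrm{gap}_h^{g^\star}-\mathrm{gap}_h|\le1/K.\tag{3.1}$$

**Episode schedule.** The algorithm runs in *epochs* indexed by $\bar N=1,2,4,\dots$. An epoch has $m$ *rounds*, a round has $L^3$ *windows*, and a window has $n=L^2\bar N$ consecutive episodes. Everything stops after episode $K$, so every epoch that begins has $\bar N\le K$.

Each epoch has a *default* policy, which is played whenever nothing else is scheduled. A *request* $(\pi,N)$ of *size* $N\le\bar N$ occupies one window. In each episode of that window we select $\pi$ with probability $N/n$. The selected episodes form the request's *sample*.

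**Harmonic replay.** A *probe* is a policy together with a size and a rule for *marking* steps. Whether step $h$ is marked depends only on $x_1,a_1,\dots,x_h,a_h$. Each round stores at most $L$ probes, and all probes are discarded when the epoch ends.

Suppose probe $i$ has size $N_i$ and was stored in round $j_i$. In the first window of every later round $j$, each episode selects it with probability

$$\frac{N_i}{n\,(j-j_i)}.$$

These probabilities sum to at most $L\cdot L^{-2}(1+\ln m)\le1$. In round $j$, the *recent* replays of $i$ are those from rounds $j'$ with $(j-j_i)/2<j'-j_i\le j-j_i$.

**Penalties.** Let $T_{i,h}$ count the recent replays of probe $i$ in which step $h$ is marked. Let $\Sigma_{i,h}(g)$ be the sum of $\xi_h^g$ over those replays. Define

$$\mathrm{Pen}_j(g)=\min\Big\{r\ge0:\ \max_h\sum_i\frac{(|\Sigma_{i,h}(g)|-rN_i)_+^2}{T_{i,h}+\beta}\le700\beta\Big\}.\tag{3.2}$$

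The *incumbent* $f$ of round $j$ is a hypothesis of smallest penalty.

**Disputes and truncated rollouts.** For a trajectory and a hypothesis $g$, let $Z^g=\max_h(\mathrm{gap}_h^g-\mathrm{gap}_h^f)$. This is large when $g$ alleges a mistake that $f$ does not recognize.

Fix a deterministic policy $\pi$, a hypothesis $g$, and a level $\gamma\in\Gamma$. Let $\sigma$ be the first step at which the action proposed by $\pi$ satisfies $\mathrm{gap}^g_h-\mathrm{gap}^f_h\ge\gamma$, with $\sigma=\infty$ if there is none. The *children* of $(\pi,g,\gamma)$ all follow $\pi$ before step $\sigma$. They are of two kinds.

- The *control child* takes the action of $\pi$ at step $\sigma$ and then follows $\pi_f$. It marks every step $h\ge\sigma$. Its level is $\gamma$.
- For each $\lambda\in\Gamma$ with $\lambda\ge\gamma$, there is a *rollout child* of level $\lambda$. From step $\sigma$ it follows $\pi_g$ as long as the proposed action has $\mathrm{gap}^f_h\le\lambda$. These steps form its *rollout*. At the first violation it switches to $\pi_f$ for the rest of the episode. If $\lambda=\gamma$, it marks the whole rollout. Otherwise it marks the rollout from the first action with $\mathrm{gap}_h^f>\lambda/2$ onward.

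There are at most $L$ children. For a rollout child, let $Y$ be the largest value of $\mathrm{gap}^f_h$ in its rollout. Set $Y=0$ for an empty rollout, for the control child, and for $\pi_f$ itself. Marks and $Y$ refer only to a child's own construction, and never to that of its parent $\pi$.

**Testing a policy.** A test doubles its sample size until it sees a dispute or too many costly rollouts. It ignores disputes below a *floor* $\rho_j$, which rises when disputes keep recurring.

> **Algorithm 1: Test$(\pi,N^+)$ in round $j$.**
>
> For $N=1,2,4,\dots,N^+$, request $(\pi,N)$ and examine the sample.
>
> - **(T1)** If some $(g,\gamma)\in\mathcal G\times\Gamma$ satisfies
> $$\gamma\cdot\#\{\text{sampled episodes with }Z^g\ge\gamma\}\ \ge\ D/\gamma+N\big(\rho_j+\kappa\,\mathrm{Pen}_j(g)\big),$$
> return size $N$ and the *witness* $(g,\gamma)$.
> - **(T2)** Otherwise, if $\sum_{\text{sample}}Y^2\ge D$, return size $N$ and no witness.
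>
> If neither rule ever applies, return size $N^+$ and no witness.

> **Algorithm 2: one epoch of CrossExamine.**
>
> For rounds $j=1,\dots,m$:
>
> 1. Run the replay window and compute $\mathrm{Pen}_j$ and $f$. Set $\rho_j=2^{\lfloor F/(2B)\rfloor}/K$, where $F$ counts the failed rounds so far in this epoch.
> 2. Run Test$(\pi_f,\bar N)$. If there is no witness, the round *succeeds* and makes no further requests.
> 3. Otherwise the round *fails*. Let the *current tuple* $(\pi,N,g,\gamma)$ consist of $\pi_f$ and the returned size and witness.
> 4. Run Test$(\pi',N)$ for every child $\pi'$ of $(\pi,g,\gamma)$. If some child returns a witness at a size smaller than $N$, make that child, size, and witness the current tuple, and repeat this step.
> 5. Store the children of the final tuple as probes, each with the size that its test returned.
>
> The next epoch's default is the uniform mixture of the policies $\pi_f$ from successful rounds.

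The first default is arbitrary. Each repetition of step 4 at least halves $N$, so a round's requests fit within its $L^3$ windows. Unused windows play the default.

## 4 Our analytical framework

We show that every requested policy is cheap to play and that every dispute exposes a Bellman error. The regret bound then reduces to counting one kind of round. Section 5 does this count using linearity.

### 4.1 Key principles

**Local corruption rate.** Fix an epoch. Let $C_j$ count the corrupted episodes in round $j$, and let $C_{\rm ep}=\sum_jC_j$. Define

$$\varepsilon_j=\frac1n\sum_{j'\le j}\frac{C_{j'}}{j-j'+1}.\qquad\text{Then}\qquad\sum_j\varepsilon_j\le\frac{LC_{\rm ep}}n=\frac{C_{\rm ep}}{L\bar N}.\tag{4.1}$$

We call round $j$ *quiet* if $\kappa\varepsilon_j\le\rho_j$.

**What the data certify.** For a probe $i$, put

$$p_{i,h}=\mathbb P^i(h\text{ is marked}),\qquad\mathcal E_{i,h}(g)=\mathbb E^i\big[\mathbf 1\{h\text{ is marked}\}\,e_h^g\big],\qquad\nu_{i,h}=\frac{\sqrt{N_ip_{i,h}+\beta}}{N_i}.$$

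**Proposition 4.1.** *With probability at least $1-\delta$, the following hold in every round $j$ of every epoch.*

*(a) Let $(\pi,N)$ be a completed request. Let $X$ be $Y^2$, or $\mathbf 1\{Z^g\ge\gamma\}$ for some $(g,\gamma)\in\mathcal G\times\Gamma$. Then*

$$\sum_{\rm sample}X\le2N\big(\mathbb E^\pi X+\varepsilon_j\|X\|_\infty\big)+\beta,\qquad N(1-\varepsilon_j)\,\mathbb E^\pi X\le2\sum_{\rm sample}X+4\beta.$$

*(b) If $\varepsilon_j\le1/4$, then $\mathrm{Pen}_j(g^\star)\le4\varepsilon_j+1/K$.*

*(c) If $\varepsilon_j\le1/4$, then for each $g$ and $h$ there is a nonnegative vector $v$ with $\|v\|_2\le2000\sqrt\beta$ such that every probe $i$ stored before round $j$ satisfies*

$$|\mathcal E_{i,h}(g)|\le20\big(\mathrm{Pen}_j(g)+\varepsilon_j\big)+v_i\,\nu_{i,h}.$$

The proof is in Appendix A. The rest of the analysis is deterministic on this event.

### 4.2 From disputes to Bellman errors

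The next lemma finds a Bellman error of order $\Delta/(HL)$ in some child. The same quantity $\Delta$ also bounds how often the children take costly actions.

**Lemma 4.2.** *Fix $(\pi,g,\gamma)$ and let $p=\mathbb P^\pi(Z^g\ge\gamma)$. There is a number $\Delta\in[p\gamma,2]$ such that:*

*(a) Every child $i$, of level $\lambda_i$, satisfies $Y\le\lambda_i$, $\ \mathbb E^iY^2\le\lambda_i\Delta$, and $p_{i,h}\le2\Delta/\lambda_i$ for all $h$.*

*(b) Some child $i$, step $h$, and $\psi\in\{f,g\}$ satisfy $|\mathcal E_{i,h}(\psi)|\ge\Delta/(2HL)$.*

*Proof.* Let $\tilde\pi$ follow $\pi$ before step $\sigma$ and $\pi_g$ from then on, with no truncation. Let $\tilde Y=\max_{h\ge\sigma}\mathrm{gap}_h^f$, which is $0$ if $\sigma=\infty$. Set

$$\Delta=p\gamma+\mathbb E^{\tilde\pi}\tilde Y.$$

Couple each rollout child with $\tilde\pi$ until its rollout ends. Then $Y\le\min\{\lambda_i,\tilde Y\}$, which gives $\mathbb E^iY^2\le\lambda_i\Delta$. A child of level $\gamma$ has $p_{i,h}\le p\le\Delta/\gamma$. Any other child has $p_{i,h}\le\mathbb P^{\tilde\pi}(\tilde Y>\lambda_i/2)\le2\Delta/\lambda_i$. This proves (a).

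For (b), write $e_h=e_h^g-e_h^f$ and $U_h=V_h^g-V_h^f$. For every pair $(x,a)$,

$$U_h(x)=(e_h+\mathrm{gap}_h^g-\mathrm{gap}_h^f)(x,a)+p^\star(x,a)^\top U_{h+1}.$$

We unroll this identity from step $\sigma$ in two ways. Under $\tilde\pi$, the terms $\mathrm{gap}^g_h$ vanish. Under the control child, $\mathrm{gap}_h^g-\mathrm{gap}_h^f$ is at least $\gamma$ at step $\sigma$ and nonnegative afterward. The pair $(\sigma,x_\sigma)$ has the same law in both cases, so

$$\mathbb E^{\tilde\pi}\sum_{h\ge\sigma}e_h-\mathbb E^{\tilde\pi}\tilde Y\ \ge\ \mathbb E^\pi\big[\mathbf 1\{\sigma\le H\}U_\sigma(x_\sigma)\big]\ \ge\ \mathbb E^{\rm control}\sum_{h\ge\sigma}e_h+p\gamma.$$

Under the coupling, each step $h\ge\sigma$ of $\tilde\pi$ is marked by exactly one rollout child. That child's level is the smallest $\lambda\ge\gamma$ with $\lambda\ge\max_{\sigma\le t\le h}\mathrm{gap}^f_t$. Hence

$$\sum_{\text{rollout }i}\sum_h\big(\mathcal E_{i,h}(g)-\mathcal E_{i,h}(f)\big)-\sum_h\big(\mathcal E_{{\rm control},h}(g)-\mathcal E_{{\rm control},h}(f)\big)\ge\Delta.$$

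The left side has at most $2HL$ terms of the form $\pm\mathcal E_{i,h}(\psi)$. ∎

### 4.3 The cost of a request

Let $G=\max_h\mathrm{gap}_h$ be the largest true gap on a trajectory. Define

$$\mathrm{loss}_\tau(\pi)=\mathbb E^\pi\big[G\,\mathbf 1\{G\ge\tau\}\big],\qquad\omega_j=\rho_j-1/K+\kappa\varepsilon_j.$$

**Lemma 4.3.** *If $(\pi,N)$ is requested in round $j$, then for all $\tau\in(0,1]$,*

$$\mathrm{loss}_\tau(\pi)\lesssim\frac D{N\tau}+L\omega_j.$$

*Proof.* The loss is at most $1$, so we may assume $N\ge2$ and $\varepsilon_j\le1/4$. We treat separately the mistakes that $f$ recognizes and those that it does not.

*Recognized mistakes.* Every request $(\pi',N')$ in this round satisfies $\mathbb E^{\pi'}Y^2\le8D/N'$. This is trivial if $N'=1$. Otherwise (T2) did not apply at size $N'/2$, and Proposition 4.1(a) gives $\frac38N'\,\mathbb E^{\pi'}Y^2\le2D+4\beta\le3D$.

Let $M=\max_h\mathrm{gap}^f_h$. A child follows its parent, then possibly a rollout, and then $\pi_f$. Therefore

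$$\mathbb E^{\rm child}M^2\le\mathbb E^{\rm parent}M^2+\mathbb E^{\rm child}Y^2.$$

Under $\pi_f$ we have $M=0$. The successive ancestors of $\pi$ were requested at sizes at least $N,2N,4N,\dots$. Summing along this chain gives

$$\mathbb E^\pi M^2\le24D/N.\tag{4.2}$$

*Unrecognized mistakes.* Let $Z=Z^{g^\star}$. Rule (T1) did not apply at size $N/2$. By Proposition 4.1(a) and (b), every $\gamma\in\Gamma$ satisfies

$$\gamma\,\mathbb P^\pi(Z\ge\gamma)\le\frac{8D}{N\gamma}+3\big(\rho_j+\kappa\,\mathrm{Pen}_j(g^\star)\big)\lesssim\frac D{N\gamma}+\omega_j+\frac\kappa K.\tag{4.3}$$

*Combining the two.* By (3.1), $G\le M+Z+1/K\le3\max\{M,Z,1/K\}$. If $Z$ attains this maximum, round it down to a level. This gives

$$G\,\mathbf 1\{G\ge\tau\}\le\frac{9M^2}\tau+\frac3K+\sum_{\gamma\in\Gamma,\ \gamma>\tau/6}6\gamma\,\mathbf 1\{Z\ge\gamma\}.$$

Take expectations and apply (4.2) and (4.3). The resulting term $L\kappa/K$ is at most $D/N$, because $L\kappa\le D$ and $N\le K$. ∎

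### 4.4 Generic regret guarantee

**Theorem 4.4.** *Suppose that in each epoch, fewer than $B$ completed rounds are both quiet and failed. Then for all $\tau>0$,*

$$\sum_{k=1}^K\mathrm{loss}_\tau(\boldsymbol\pi_k)\lesssim L^6\Big(\frac{mD}\tau+\kappa C\Big).$$

*Proof.* The loss vanishes for $\tau>1$, so let $\tau\le1$. Fix an epoch.

*The floor rises only through corruption.* If $\rho_j>1/K$, then $2B$ earlier rounds failed with floor $\rho_j/2$. At least $B$ of them were not quiet, and each of those has $\kappa\varepsilon_{j'}>\rho_j/2$. Thus in all cases $\rho_j-1/K\le(2\kappa/B)\sum_{j'}\varepsilon_{j'}$. Using $m=4BL$ and (4.1),

$$\sum_j\omega_j\le(8L+1)\kappa\sum_j\varepsilon_j\le\frac{9\kappa C_{\rm ep}}{\bar N}.\tag{4.4}$$

*Half the rounds succeed.* A sample has at most $K$ episodes, so (T1) can apply only while $\rho_j\le K$. Hence at most $2B(2\log_2K+1)\le m/2$ rounds fail.

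*Requests and replays.* The selection probabilities of a request of size $N$ sum to at most $N$. Those of a stored probe sum to at most $LN_i$ over its lifetime, and the probe was requested at size $N_i$ in the round that stored it. A round has at most $L^3$ requests and stores at most $L$ probes. By Lemma 4.3 and (4.4), requests and replays together contribute

$$\lesssim L^3\sum_j\Big(\frac D\tau+L\bar N\omega_j\Big)\lesssim\frac{L^3mD}\tau+L^4\kappa C_{\rm ep}.$$

*The next default.* If the epoch is completed, the next default is an average of at least $m/2$ policies, each requested at size $\bar N$. It is used in at most $2mL^5\bar N$ episodes. It therefore contributes

$$\lesssim mL^5\bar N\Big(\frac D{\bar N\tau}+\frac Lm\sum_j\omega_j\Big)\lesssim\frac{L^5mD}\tau+L^6\kappa C_{\rm ep}.$$

The first default contributes at most $mL^5$. There are at most $L$ epochs, and their corruption counts sum to $C$. ∎

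## 5 Instantiation to linear and tabular MDPs

It remains to verify the assumption of Theorem 4.4. A quiet failed round stores a probe on which some hypothesis has a large error, although the same hypothesis has small errors on comparable earlier probes. In $d$ dimensions this cannot happen often.

**Lemma 5.1.** *On the event of Proposition 4.1, each epoch has fewer than $B$ completed rounds that are both quiet and failed.*

*Proof.* Consider one such round $j$. Let $(\pi,N,g,\gamma)$ be its final tuple, and take $p,\Delta,i,h,\psi$ from Lemma 4.2.

*Step 1: the dispute is real.* The count in (T1) is at least $D\ge2\beta$. By Proposition 4.1(a), it is therefore at most $4N(p+\varepsilon_j)$. Quietness gives $4\varepsilon_j\le\rho_j/2$. Substituting into (T1),

$$8\Delta\ge8p\gamma\ge\frac D{N\gamma}+\rho_j+\kappa\,\mathrm{Pen}_j(g).\tag{5.1}$$

Since $\mathrm{Pen}_j(f)\le\mathrm{Pen}_j(g)$ and $\kappa\varepsilon_j\le\rho_j$, we obtain

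$$\mathrm{Pen}_j(\psi)+\varepsilon_j\le\frac{8\Delta}\kappa,\qquad\frac1{8K}\le\Delta\le2.\tag{5.2}$$

In particular, $\varepsilon_j\le\min\{\Delta,1/4\}$.

*Step 2: the probe is large enough.* We claim that $N_i\ge D/(8\lambda_i\Delta)$. If $N_i=N$, this follows from (5.1) and $\lambda_i\ge\gamma$. If $N_i<N$, the child's test returned no witness, because the tuple is final. So (T2) stopped it, and Proposition 4.1(a) and Lemma 4.2(a) give

$$D\le2N_i\lambda_i(\Delta+\varepsilon_j)+\beta\le4N_i\lambda_i\Delta+D/2.$$

This proves the claim. Using $p_{i,h}\le2\Delta/\lambda_i$,

$$\nu_{i,h}^2=\frac{p_{i,h}}{N_i}+\frac\beta{N_i^2}\le\frac{16\Delta^2}D+\frac{64\beta\Delta^2}{D^2}\le\frac{25\Delta^2}D.\tag{5.3}$$

*Step 3: counting.* Suppose the epoch has $B=dHL^2$ such rounds. By (5.2), their values of $\Delta$ lie in at most $L$ dyadic ranges. So $dL$ of these rounds share the same step $h$ and have values of $\Delta$ within a factor of $2$ of each other. Index them chronologically by $t=1,\dots,dL$, with associated $i_t,\psi_t,\Delta_t$.

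In a linear MDP, $e_h^{\psi_t}=\langle u_t,\phi\rangle$ for a vector with $\|u_t\|_2\le3\sqrt d$. Put

$$\varphi_s=\mathbb E^{i_s}\big[\mathbf 1\{h\text{ is marked}\}\,\phi(x_h,a_h)\big].$$

Then $\|\varphi_s\|_2\le1$ and $\mathcal E_{i_s,h}(\psi_t)=\langle\varphi_s,u_t\rangle$. Lemma 4.2(b) gives

$$|\langle\varphi_t,u_t\rangle|\ge\frac{\Delta_t}{2HL}.$$

Next apply Proposition 4.1(c) to $\psi_t$ in the $t$-th of these rounds. By (5.2), (5.3), $\Delta_s\le2\Delta_t$, and the choice of $c_0$,

$$\Big(\sum_{s<t}\langle\varphi_s,u_t\rangle^2\Big)^{1/2}\le\sqrt{dL}\cdot\frac{160\Delta_t}\kappa+2000\sqrt\beta\cdot\frac{10\Delta_t}{\sqrt D}\le\frac{\Delta_t}{4HL}.$$

Let $\alpha=1/(32KHL)\le\Delta_t/(4HL)$ and $\Lambda_t=\frac{\alpha^2}{9d}I+\sum_{s<t}\varphi_s\varphi_s^\top$. The last two displays imply $u_t^\top\Lambda_tu_t\le\langle\varphi_t,u_t\rangle^2$. By Cauchy–Schwarz, $\varphi_t^\top\Lambda_t^{-1}\varphi_t\ge1$, and so $\det\Lambda_{t+1}\ge2\det\Lambda_t$. Bounding the final determinant through the trace gives

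$$2^{dL}\le(1+9dL/\alpha^2)^d.$$

Thus $2^L\le1+9216\,dK^2H^2L^3$, which contradicts the definition of $L$. ∎

*Proof of Theorem 2.1.* We have $mD\lesssim d^2H^4L^9$ and $\kappa\lesssim\sqrt d\,HL^{3/2}$. By Theorem 4.4 and Lemma 5.1, for every rescaled threshold $\tau'>0$,

$$\sum_k\mathrm{loss}_{\tau'}(\boldsymbol\pi_k)\lesssim\frac{d^2H^4L^{15}}{\tau'}+\sqrt d\,HL^8C.$$

Now return to the original units. The left side of (2.2) is at most $H^2\sum_k\mathrm{loss}_{\tau/H}(\boldsymbol\pi_k)$, which proves (2.2).

Taking $\tau=\mathrm{gap}_{\min}$ and using (2.1) gives the logarithmic bound. For any $\tau$, gaps below $\tau$ contribute at most $KH\tau$ to (2.1). Taking $\tau=dH^3L^{15/2}/\sqrt K$ gives the worst-case bound. ∎

A tabular MDP is linear with $d=SA$ and indicator features. This yields the following bound.

**Corollary 5.2.** *In a tabular MDP, with probability at least $1-\delta$,*

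$$\mathrm{Regret}\le\mathrm{poly}(H,L)\cdot\Big(\min\Big\{SA\sqrt K,\ \frac{S^2A^2}{\mathrm{gap}_{\min}}\Big\}+\sqrt{SA}\,C\Big).$$

The gap complexity of [LSSS21] is at least $S/\mathrm{gap}_{\min}$, so our gap term is at most $SA^2$ times it. The coefficient of $C$ improves on the $SA$ of [WDZ22]. When $C=0$, however, the dependence on $S$ and $A$ is worse than that of algorithms designed for tabular MDPs.

## 6 Lower bounds

For $K\gtrsim d^2$, uncorrupted linear bandits with bounded rewards already force expected regret $\Omega(d\sqrt K)$ [DHK08]. So the term $d\sqrt K$ is optimal. So is the exponent of $d$ in the first term of (2.2), since a smaller exponent would beat $d\sqrt K$ after optimizing $\tau$.

We now turn to the corruption term. Call a learner *$J$-oracle-based* if it learns about the actions and their features only through at most $J$ queries, and plays only actions returned by those queries. A query $(x,y)$ returns an action maximizing $\langle y,\phi(x,a)\rangle$, together with its feature vector.

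Part (a) below adapts the misspecification lower bounds of [DKWY20, LSW20] to corrupted episodes. Part (b) hides one long direction in a ball, in the spirit of oracle lower bounds for the diameter of a convex body [BGK+01].

**Theorem 6.1.** *Let $1\le C\le K/2$ and $J\ge0$ be integers, and let $d\ge2+64\ln(4(K+J))$. For each learner below there are a linear MDP and an adversary corrupting at most $C$ episodes such that:*

*(a) For an arbitrary learner, $\ \mathbb E[\mathrm{Regret}]\gtrsim\min\{K,\ C\sqrt{d/\ln(4K)}\}$.*

*(b) For a $J$-oracle-based learner, $\ \mathbb E[\mathrm{Regret}]\gtrsim\min\{K,\ Cd/\ln(4(K+J))\}$.*

*Proof.* Take $J=0$ in part (a). Let $q=d-2$ and $\zeta=\sqrt{4\ln(4(K+J))/q}\le1/4$. If $v$ is uniform on $\{\pm q^{-1/2}\}^q$ and $y$ is a fixed unit vector, Hoeffding's inequality gives

$$\mathbb P(|\langle v,y\rangle|>\zeta)\le\frac1{8(K+J)^2}.\tag{6.1}$$

*The actions.* Actions are vectors in the unit ball of $\mathbb R^q$, and one unit vector $v^\star$ among them is special.

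- For (a), use (6.1) to fix $2K$ unit vectors whose pairwise inner products are at most $\zeta$ in absolute value. Choose $v^\star$ uniformly among them, and put $s=\zeta$.
- For (b), fix a $\frac12$-net of the unit sphere and scale it by $2\zeta$. Add one action $v^\star$, uniform on $\{\pm q^{-1/2}\}^q$, and put $s=2\zeta^2$. The oracle breaks ties against $v^\star$.

*The MDP.* Let $\Delta=\min\{1/2,\ C/(16Ks)\}$. At the initial state, action $v$ gives a Bernoulli reward with mean $\frac12+\Delta\langle v,v^\star\rangle$. It then leads to an absorbing state with reward $0$.

This is a linear MDP. Use features $(1,v,0)/\sqrt2$ at the initial state and $(0,0,1)$ at the absorbing state. Take $\theta^\star=\sqrt2(\frac12,\Delta v^\star,0)$, and let the only nonzero row of $\mu^\star$ be $(\sqrt2,0,1)$. At the initial state, every action other than $v^\star$ has gap at least $\Delta/2$.

*The adversary.* It corrupts each episode independently with probability $\epsilon=2\Delta s$, and stops after $C$ corruptions. In a corrupted episode, each action with $|\langle v,v^\star\rangle|\le s$ gives a Bernoulli reward with mean $\frac12-(1-\epsilon)\langle v,v^\star\rangle/(2s)$.

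Without the budget cap, all these actions would return fair coin flips. We can then couple the interaction with a *null run*, in which all initial rewards are fair coins and the oracle never returns $v^\star$. The null run is independent of $v^\star$.

In (a), the runs agree unless the null run plays $v^\star$, which has probability at most $1/2$. In (b), a query in a unit direction $y\in\mathbb R^q$ has value greater than $\zeta$ on some action of the scaled net. So the runs agree unless one of the at most $K+J$ directions played or queried in the null run has $|\langle y,v^\star\rangle|>\zeta$. By (6.1), this also has probability at most $1/2$.

Since $\epsilon K\le C/8$, the cap matters with probability at most $1/8$. Thus, with probability at least $3/8$, the learner never plays $v^\star$ at the initial state. At least $K/2$ episodes are uncorrupted, and the others contribute nonnegative regret. The expected regret, averaged over $v^\star$, is therefore at least $3K\Delta/32$. Substituting the two values of $s$ proves both claims. ∎

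## 7 Conclusions

We showed that in linear MDPs, logarithmic regret is compatible with the minimax rate and with the optimal cost of corruption, without knowledge of either the gaps or $C$.

Three questions remain open. The first is whether (1.1) can be achieved in time polynomial in $d,H,K$, and $A$. Theorem 6.1(b) does not exclude this, because it does not cover learners that enumerate their actions. The second is the optimal dependence on $H$. The third is whether Corollary 5.2 can be sharpened to the exact tabular gap complexity while keeping its corruption term.

## References

[AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.

[BGK+01] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

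[CDJ21] Y. Chen, S. Du, and K. Jamieson. Improved corruption robust algorithms for episodic reinforcement learning. ICML, 2021.

[CLLW19] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. COLT, 2019.

[DHK08] V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[DKWY20] S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[DPWZ20] K. Dong, J. Peng, Y. Wang, and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT, 2020.

[FRSX21] D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021.

[GKT19] A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

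[HZG21] J. He, D. Zhou, and Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. ICML, 2021.

[JKA+17] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[JLR+23] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.

[JYWJ20] C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[LMP18] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[LSSS21] T. Lykouris, M. Simchowitz, A. Slivkins, and W. Sun. Corruption-robust exploration in episodic reinforcement learning. COLT, 2021. Full version: arXiv:1911.08689.

[LSW20] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

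[LTWW24] H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.

[WDZ22] C.-Y. Wei, C. Dann, and J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.

[YXGZ23] C. Ye, W. Xiong, Q. Gu, and T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML, 2023.

[ZLKB20] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

[ZZX26] H. Zhang, Z. Zheng, and L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.

## Appendix A. Concentration under harmonic replay (Proposition 4.1)

Let $\mathbb E_k$ condition on the past and on the adversary's choice for episode $k$, but not on the learner's draw in that episode. Let $X_k$ be adapted with $|X_k|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_k(X_k-\mathbb E_kX_k-\mathbb E_kX_k^2)$ is a supermartingale. So with probability at least $1-e^{-t}$,

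$$\sum_k(X_k-\mathbb E_kX_k)\le\sum_k\mathbb E_kX_k^2+t.\tag{A.1}$$

For $X_k\in[0,1]$, apply (A.1) to $X_k$ and to $-X_k/2$. Each of the following then holds with probability at least $1-e^{-t}$:

$$\sum_kX_k\le2\sum_k\mathbb E_kX_k+t,\qquad\sum_k\mathbb E_kX_k\le2\sum_kX_k+4t.\tag{A.2}$$

Windows occupy deterministic time intervals, and at most $K$ of them are completed. The random quantity $\varepsilon_j$ enters only through pathwise bounds on the conditional expectations.

**Requests.** Fix a window and one of the at most $L|\mathcal G|$ statistics in part (a). The request and the incumbent are determined before the window begins. Let $X_k$ be the statistic if episode $k$ is selected, and $0$ otherwise. At most $n\varepsilon_j$ episodes of the window are corrupted, so

$$N(1-\varepsilon_j)\mathbb E^\pi X\le\sum_k\mathbb E_kX_k\le N\big(\mathbb E^\pi X+\varepsilon_j\|X\|_\infty\big).$$

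Part (a) is now (A.2) with $t=\beta$.

**Replay weights.** Fix a round $j$ and a step $h$, and drop the subscript $h$. Index the probes by $Lm$ fixed slots, $L$ for each round, and ignore empty slots.

Let probe $i$ have age $a=j-j_i$. Its selection probabilities over the recent rounds sum to $N_i\sum_{a/2<a'\le a}1/a'$, which lies in $[N_i/2,N_i]$. Every recent round $j'$ satisfies $j'-j_i\ge j-j'+1$. Hence the corrupted episodes account for at most

$$\frac{N_i}n\sum_{j'\text{ recent}}\frac{C_{j'}}{j'-j_i}\le N_i\varepsilon_j$$

of this sum. Let $\tilde N_i$ be the share of the uncorrupted episodes. Then $N_i(\frac12-\varepsilon_j)\le\tilde N_i\le N_i$.

**Counts.** Write $T_i=T_i^{\rm cl}+T_i^{\rm cor}$ for the split into uncorrupted and corrupted replays. By (A.2) with $t=L$,

$$T_i^{\rm cor}\le2N_i\varepsilon_j+L,\qquad T_i^{\rm cl}\le2N_ip_i+L,\qquad\tilde N_ip_i\le2T_i^{\rm cl}+4L.\tag{A.3}$$

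**Residuals.** Fix $g$, and let $\Sigma_i^{\rm cl}$ be the part of $\Sigma_i(g)$ from uncorrupted episodes. Put

$$b_i=\sqrt{N_ip_i+\beta},\qquad W_i=\frac{\Sigma_i^{\rm cl}-\tilde N_i\mathcal E_i(g)}{b_i}.$$

The number $b_i$ is determined before probe $i$ is first replayed.

Fix a unit vector $w\in\mathbb R^{Lm}$. Set $X_k=\sqrt\beta\,w_i\xi_h^g/(2b_i)$ if episode $k$ is an uncorrupted recent replay of probe $i$ with step $h$ marked. Set $X_k=0$ otherwise. Then $|X_k|\le1$ and

$$\sum_k\mathbb E_kX_k^2\le\beta\sum_iw_i^2\,\frac{N_ip_i}{b_i^2}\le\beta.$$

By (A.1) with $t=\beta$, we get $\langle w,W\rangle\le4\sqrt\beta$. Applying this to a $\frac12$-net of the unit sphere, of size at most $5^{Lm}$, gives

$$\|W\|_2\le8\sqrt\beta.\tag{A.4}$$

**Union bound.** We have $5^{Lm}|\mathcal G|e^{-\beta}\le e^{-L}$. Hence all instances of part (a), (A.3), and (A.4) hold together, except with probability at most $9KHLm\,e^{-L}\le\delta$.

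**Proof of parts (b) and (c).** Assume $\varepsilon_j\le1/4$, so that $\tilde N_i\ge N_i/4$. Then (A.3) gives

$$b_i^2/8\le T_i+\beta\le2b_i^2+2N_i\varepsilon_j.\tag{A.5}$$

Each corrupted replay contributes at most $2$ in absolute value to $\Sigma_i(g)$. With $z_i=|W_i|+2L/b_i$, we therefore have

$$|\Sigma_i(g)-\tilde N_i\mathcal E_i(g)|\le4N_i\varepsilon_j+b_iz_i,\qquad\|z\|_2\le8\sqrt\beta+2L\le9\sqrt\beta.\tag{A.6}$$

For $g=g^\star$, (3.1) and (A.6) give $|\Sigma_i(g^\star)|\le(4\varepsilon_j+1/K)N_i+b_iz_i$. At $r=4\varepsilon_j+1/K$, the sum in (3.2) is then at most $8\|z\|_2^2\le648\beta$ by (A.5). This holds for every $h$, which proves (b).

For general $g$, let $r=\mathrm{Pen}_j(g)$. By (3.2), there is a nonnegative vector $y$ with $\|y\|_2\le27\sqrt\beta$ and

$$|\Sigma_i(g)|\le rN_i+y_i\sqrt{T_i+\beta}.$$

In particular $y_i\le27b_i$. By (A.5) and the AM–GM inequality,

$$y_i\sqrt{T_i+\beta}\le\sqrt2\,y_ib_i+N_i\varepsilon_j+y_i^2/2\le N_i\varepsilon_j+16y_ib_i.$$

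Combining this with (A.6) and $\tilde N_i\ge N_i/4$ gives

$$|\mathcal E_i(g)|\le4(r+5\varepsilon_j)+4(16y_i+z_i)\,\nu_i.$$

The vector $v=4(16y+z)$ has norm at most $2000\sqrt\beta$, which proves (c). ∎
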